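# Single-Neuron Convex Relaxations Are Zonotopes up to a Width-Independent Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained zonotopes sharpen the zonotopic analysis of a neural network by enforcing the convex hull of every activation, at the price of linear programming. We determine how much these constraints can gain, and show that they cost much less than general linear programs. For $L$ hidden layers and arbitrary widths, weights and scalar activations, the constrained zonotope lies between a plain zonotope and a copy of it shrunk by a factor $\kappa$. This factor is $2L+1$ when the pre-activation intervals come from the zonotope, and $2^{L+1}-1$ when they are tightened exactly by linear programming. It is $1/\theta$, at any depth, when each interval keeps a relative margin $\theta$. All three constants are sharp. As a consequence, every linear program of the optimal single-neuron relaxation, including those for the intermediate intervals, can be solved to relative accuracy $\varepsilon$ in $O(\varepsilon^{-4}\log n)$ passes through an $n$-node network. This count does not depend on the depth, the weights or the bit-width. At the same cost, we obtain a relational constrained zonotope whose quantization error bound, absent overflow, decreases in proportion to the quantization step.

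## 1 Introduction

A safety argument for a neural network carries over to its quantized implementation only if the difference between the two can be bounded over a whole input region. Like robustness bounds, such bounds are usually obtained by replacing each activation with a convex set that contains its graph.

Enclosing each graph in a strip gives a zonotope, which is cheap to propagate (Singh et al. 2018; Weng et al. 2018; Wong and Kolter 2018). Taking its convex hull gives a linear program (Ehlers 2017), or equivalently a constrained zonotope (Scott et al. 2016; Lemesle, Lehmann, and Le Gall 2024). The strongest analysis of this kind also solves two linear programs per neuron to tighten the pre-activation intervals. Salman et al. (2019) call it LP-All, show that it limits a large family of verifiers, and report more than 22 CPU-years of experiments to evaluate it.

Debbas, Goubault, and Putot (2026) extend both abstractions to quantized networks by finding the narrowest strip and the convex hull of the round-clamp activation. Their optimality results concern one neuron, and their ACAS Xu experiments raise three questions about whole networks. The average widths vary by a factor of about 500 across perturbation radii, yet the constraints reduce them by a factor close to 1.6 at every radius. Is this gain always bounded? The constraints also make the analysis about 200 times slower. Is general linear programming needed? Finally, at a large radius the bounds barely depend on the bit-width. Can a constrained zonotope of similar cost follow the quantization step?

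To our knowledge, the first question has only been studied empirically. For the second, general solvers take about matrix multiplication time for each program (Cohen, Lee, and Song 2021). Specialized first-order methods are fast in practice (Dvijotham et al. 2018; Xu et al. 2021). The closest guarantee we know is that of Bunel et al. (2020), whose constant depends on the instance and can be exponential in the depth. They observe that their method can degenerate only when a pre-activation is near an end of its interval, and our margins quantify the same phenomenon. For the third question, tracking differences between corresponding neurons is an established remedy (Paulsen, Wang, and Wang 2020; Zhang, Song, and Sun 2023; Teuber et al. 2025). It has also been combined with linear programming (Banerjee, Xu, and Singh 2024). What we add there is a guarantee on cost and accuracy.

Our answers come from one geometric fact: in suitable noise symbols, the feasible set of the constraints contains a large cube. This limits the gain over the plain zonotope. It also makes the zonotope a preconditioner for the linear program, in the way that congestion approximators precondition maximum flow (Sherman 2013).

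**Contributions.** We prove: (1) sharp bounds, independent of widths and weights, on the factor between a constrained zonotope and the plain zonotope on the same intervals; (2) an algorithm that solves all the programs of LP-All to any fixed relative accuracy within a logarithmic factor of the worst-case cost of one zonotope propagation; and (3) the same guarantee for a relational representation of quantization error, which removes an error floor that separate propagation cannot avoid. The proofs of the theorems are in Appendices A–D.

## 2 Background

We first describe a class of networks that includes both ordinary and quantized ones, and then the two abstractions that we compare.

### 2.1 Neural Network Quantization

**Networks.** The inputs form layer $0$ and range over a box $B\subset\mathbb R^d$. The hidden neurons form layers $1,\dots,L$. A neuron $v$ computes $y_v=f_v(z_v)$, where $z_v$ is an affine function of the values in earlier layers. The activation $f_v:\mathbb R\to\mathbb R$ is only assumed to be bounded on bounded sets. Each output is an affine function of the values, and we treat it as a pre-activation in layer $L+1$. We write $n$ for the total number of inputs, neurons and outputs, and $m$ for $n$ plus the number of nonzero weights.

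**Quantized networks.** A ReLU network $\mathcal N$ has activation $f(z)=\max(z,0)$. Its quantized version $\widehat{\mathcal N}$ has rounded parameters and, in real units, the round-clamp activation
$$\widehat f(z)=q\cdot\operatorname{clamp}(\lfloor z/q\rceil,0,C),$$
with step $q$ and integer ceiling $C$. Placing the two networks side by side gives one network whose outputs are the quantization errors. If the input is shared, its rounding counts as one more layer.

### 2.2 Abstract Interpretation

**Convex relaxations.** Give each neuron an interval $I_v=[l_v,u_v]$, and let $K_v$ be the closed convex hull of the graph of $f_v$ over $I_v$. Let $P_k$ be the set of values of layers $0,\dots,k$ such that the input is in $B$ and $(z_v,y_v)\in K_v$ for each neuron. Put $P=P_L$.

For $v$ in layer $k$, let $R_v$ be the range of $z_v$ over $P_{k-1}$. The intervals are *admissible* if $R_v\subseteq I_v$ for every $v$. In that case $P$ contains every execution. For an affine function $\varphi$ and a compact set $S$, we write $\operatorname{wid}_S\varphi=\max_S\varphi-\min_S\varphi$.

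**Zonotopes.** Choose a slope $\lambda_v$, and let $[\mu_v,\mu_v+h_v]$ be the range of $y-\lambda_vz$ over $K_v$. The strip abstraction of $v$ is
$$y_v=\lambda_vz_v+\mu_v+h_v\xi_v,\qquad \xi_v\in[0,1].$$
Each input is likewise parametrized by a noise symbol in $[0,1]$. These equations define an affine map $\Phi$ from symbols to values. The zonotope $Z$ is the image of the unit cube under $\Phi$.

**Constrained zonotopes.** Let $X_k$ be the set of symbol vectors of layers $0,\dots,k$ that lie in the unit cube and are mapped into $P_k$. Put $X=X_L$. Then $X$ is convex and
$$P=\Phi(X)\subseteq Z.$$
Thus $P$ is the constrained zonotope with all convex hull constraints. It depends on the intervals but not on the slopes.

## 3 Precision of Constrained Zonotopes

We consider two choices of strip and three choices of intervals.

**Strips.** A *minimal* strip minimizes $h_v$. The *chord* strip has slope
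$$\lambda_v=\frac{f_v(u_v)-f_v(l_v)}{u_v-l_v},$$
with $\lambda_v=0$ if $l_v=u_v$. For convex activations such as ReLU the chord strip is minimal, as is well known in affine arithmetic (de Figueiredo and Stolfi 2004). For round-clamp the two generally differ.

**Intervals.** A number $z$ has *margin* $\theta\in[0,\frac12]$ in $[l,u]$ if
$$l+\theta(u-l)\le z\le u-\theta(u-l).$$
We call the intervals:

- *native* if each $I_v$ is the range of $z_v$ over the zonotope;
- *exact* if $I_v=R_v$ for each $v$;
- *$\theta$-padded*, for $\theta>0$, if every point of each $R_v$ has margin $\theta$ in $I_v$.

All three kinds are admissible. Exact intervals give LP-All. Native intervals with minimal strips give the complete formulation of Debbas et al., and their lighter formulation lies between this $P$ and $Z$.

The chord is useful because it lies in $K_v$ above every point of $I_v$. Fixing a symbol at the level of the chord therefore imposes no new condition on earlier symbols. If $z_v$ also has margin $\theta$, the symbol can move in a fixed interval of length $\theta$.

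**Theorem 1 (Inner cube).** *In each case below, $X$ contains an axis-parallel cube of side $1/\kappa$.*

| Case | Intervals | Strips | $\kappa$ |
|---|---|---|---|
| 1 | native | chord | $2L+1$ |
| 2 | exact | chord | $2^{L+1}-1$ |
| 3 | $\theta$-padded | chord | $1/\theta$ |
| 4 | native | minimal | $6L+3$ |

*Consequently $P$ contains a translate of $\frac1\kappa Z$, and every affine function $\varphi$ of the values satisfies*
$$\operatorname{wid}_P\varphi\le\operatorname{wid}_Z\varphi\le\kappa\operatorname{wid}_P\varphi .$$

**Theorem 2 (Sharpness).** *In Cases 1–3, the supremum of $\operatorname{wid}_Z\varphi/\operatorname{wid}_P\varphi$ equals $\kappa$, already over ReLU networks with one input. In Cases 1 and 2 this holds for each $L$. In Case 3 it holds for each $\theta<\frac12$, with the supremum taken over all depths.*

In these theorems $Z$ and $P$ use the same intervals. Any improvement beyond $\kappa$ must therefore come from tightening the intervals, which is the subject of Section 4. Admissibility alone gives no bound: if $R_v$ is an endpoint of the interval of an unstable ReLU, then $y_v$ is constant on $P$ but not on $Z$.

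**Remark (Minimal strips can be exponentially worse).** Case 3 fails for minimal strips. Take $q=1$, an input $y_0\in[0,C]$, and a chain of round-clamp neurons with $z_k=C/2+a(y_{k-1}-C/2)$. The interval with centre $C/2$ and radius $aC/(2-4\theta)$ is $\theta$-padded. For large $a$, the minimal strip of Debbas et al. has slope $\lambda=C/(u-\frac12)$, and $\lambda a\to2-4\theta$ as $a\to\infty$. Now $\operatorname{wid}_Z y_L\ge C(\lambda a)^L$, whereas $\operatorname{wid}_Py_L=C$. For $\theta<\frac14$, the locally optimal strips thus lose a factor exponential in $L$, while chord strips lose at most $1/\theta$.

Theorem 1 also restricts what can be achieved by redesigning a network.

**Corollary 1 (Vector outputs).** *In any case of Theorem 1, suppose that the outputs $o_1,\dots,o_s$ each vary by at least $\frac12$ over $B$. Then some $\sigma\in\{\pm1\}^s$ satisfies $\operatorname{wid}_P(\sigma\cdot o)\ge\sqrt{s/8}/\kappa$.*

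*Proof.* Let $\mathbf g_j\in\mathbb R^s$ be the coefficient vector of the $j$-th symbol in the outputs. Soundness gives $\sum_j\|\mathbf g_j\|_1\ge s/2$. For uniformly random $\sigma$, Khintchine's inequality (Szarek 1976) gives
$$\mathbb E|\sigma\cdot\mathbf g_j|\ge\|\mathbf g_j\|_2/\sqrt2\ge\|\mathbf g_j\|_1/\sqrt{2s}.$$
Summing over $j$ gives $\mathbb E\operatorname{wid}_Z(\sigma\cdot o)\ge\sqrt{s/8}$, and Theorem 1 applies. ∎

If the outputs form a probability vector, the true width is at most $2$. The relaxation then loses a factor $\Omega(\sqrt s/\kappa)$ for every network computing the function. For scalar functions, exact certification can fail (Baader et al. 2024), but approximation by networks with nearly tight interval bounds is always possible (Baader, Mirman, and Vechev 2020). At bounded depth or fixed margin, Corollary 1 rules out such approximation for the joint range of a vector output.

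## 4 Bound Computation

From now on, each $K_v$ is a polygon with $O(1)$ edges that can be found in $O(1)$ operations. This holds for ReLU and, at every bit-width, for round-clamp (Debbas et al. 2026, Appendix C). We count operations on real numbers, including rounding and elementary functions.

**Passes.** A *pass* applies $\Phi$ or the transpose of its linear part, with $O(1)$ further operations per node. It costs $O(m)$ operations. Plain zonotope propagation uses one pass per generator, hence $O(nm)$ operations in the worst case. The polytope $X$ has $O(n)$ defining inequalities, and their matrix or its transpose can be applied in one pass.

**Theorem 3 (One linear program).** *Let $X$ be a polytope in a unit cube of dimension $O(n)$, given by $O(n)$ inequalities whose matrix and transpose can each be applied in one pass. Suppose we know the centre of an axis-parallel cube of side $1/\kappa$ inside $X$. For any affine $\varphi$ and $\varepsilon\in(0,1]$, a deterministic algorithm finds $U$ with*
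$$\max_X\varphi\le U\le\max_X\varphi+\varepsilon\operatorname{wid}_X\varphi$$
*in $O\big(\kappa^2(\varepsilon^{-2}+\log\kappa)\log n\big)$ passes.*

The cubes of Theorem 1 are explicit. For example, each linear program of the complete formulation of Debbas et al. takes $O(L^2(\varepsilon^{-2}+\log L)\log n)$ passes.

**Tightening every interval.** Exact tightening can make $\kappa$ exponential in the depth, by Theorem 2. We avoid this by spending part of the tolerance on a margin. For each layer in turn, and each of its nodes $v$:

1. Apply Theorem 3 to $z_v$ and $-z_v$ with accuracy $\varepsilon/5$ and $\kappa=7/\varepsilon$. This gives an interval containing $R_v$.
2. Extend that interval on each side by $\varepsilon/5$ times its length, and call the result $I_v$.
3. If $v$ is a hidden neuron, add its chord strip and its hull constraints over $I_v$.

**Theorem 4 (Full tightening at nearly zonotope cost).** *For every $\varepsilon\in(0,1]$, this procedure returns intervals such that*
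$$R_v\subseteq I_v,\qquad |I_v|\le(1+\varepsilon)|R_v|$$
*for every neuron and output. It uses $O(\varepsilon^{-4}\log n)$ passes per interval and $O(\varepsilon^{-4}nm\log n)$ operations in total. The constants do not depend on the depth, the weights, the input box or the bit-width.*

The passes for one layer can be batched into matrix products, just like zonotope generators.

**Remark (Meaning of the tolerance).** Each program is solved to relative accuracy $\varepsilon$, given the intervals already computed. Since $K_v$ grows with $I_v$, induction shows that the result lies between LP-All and the variant of LP-All that extends each exact range by $\varepsilon$ times its length on both sides.

A relative guarantee against the final result of exact LP-All would instead require solving general linear feasibility problems exactly. To see this, take an extra input $x_0\in[0,1]$ and set
$$y_i=f(\mathbf a_i\cdot\mathbf x-b_i),\qquad y=f\Big(\gamma-x_0-\sum_iy_i\Big).$$
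With exact intervals, $\operatorname{wid}_Py>0$ if and only if some $\mathbf x$ in the input box violates the inequalities $\mathbf a_i\cdot\mathbf x\le b_i$ by less than $\gamma$ in total. Any finite-factor approximation of this width decides that question.

## 5 Quantization Error Representations

### 5.1 Separate propagation

Fix an output of $\mathcal N$. Let $\nu$ be the sum of the absolute coefficients of the ReLU symbols in its zonotope. This number depends only on $\mathcal N$ and its intervals.

**Corollary 2 (Error floor).** *In any case of Theorem 1, the constrained zonotope of the side-by-side network gives this output an error interval of length at least $\nu/\kappa$. This holds at every bit-width, with shared or independent inputs.*

*Proof.* The ReLU symbols do not occur in the output of $\widehat{\mathcal N}$. The error therefore has width at least $\nu$ over $Z$. ∎

When $\nu>0$, neither extra bits, shared inputs nor complete hull constraints make the bound tend to zero. This is consistent with the bit-width study and both ablations of Debbas et al.

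### 5.2 A relational constrained zonotope

We now couple corresponding neurons of the two networks. Assume that $B$ lies in the representable input range. The quantized input is then $\mathbf x+\mathbf e$ with $\|\mathbf e\|_\infty\le q_{\rm in}/2$, where $q_{\rm in}$ is the input step. We treat $\mathbf e$ as an additional input.

**Constraints.** A pair of neurons has pre-activations $z,\widehat z$ and values $y,\widehat y$. Give it one interval $I=[l,u]$ for both $z$ and $\widehat z$, and an interval $J$ for $\Delta=\widehat z-z$. Let $K$ and $\widehat K$ be the hulls of $f$ and $\widehat f$ over $I$. The interval
$$E=\big[-\max(q/2,\;u-qC),\;q/2\big]$$
contains all values of $\widehat f-f$ on $I$. Define the polygon
$$S=\operatorname{conv}\{(\Delta,\alpha\Delta+e):\Delta\in J,\ \alpha\in[0,1],\ e\in E\}.$$
The *relational constrained zonotope* imposes, for every pair,
$$(z,y)\in K,\qquad(\widehat z,\widehat y)\in\widehat K,\qquad(\widehat z-z,\ \widehat y-y)\in S.\tag{1}$$
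Because the interval $I$ is shared, the two chords satisfy all three constraints at once. This preserves the inner cube.

**Theorem 5 (Relational analysis).** *For $\varepsilon\in(0,1]$, the intervals $I,J$ of every pair and an error interval for every output can be computed in $O(\varepsilon^{-4}nm\log n)$ operations, with the following properties.*

1. *Each interval is sound. It is at most $1+\varepsilon$ times as long as the smallest interval containing its quantities over the relational constrained zonotope of the preceding layers.*
2. *There is a constant $\Gamma$, depending only on $\mathcal N$ and $B$, such that the following holds for all $F\ge0$. If $q$, $q_{\rm in}$ and all parameter errors are at most $2^{-F}$, and $qC\ge\Gamma$, then every error interval lies in $[-\Gamma2^{-F},\Gamma2^{-F}]$.*

The hypothesis on $qC$ excludes overflow. Some such hypothesis is necessary, since saturation can keep the true error away from zero.

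## 6 Conclusion

Hull constraints improve a zonotope on the same intervals by a factor that does not depend on the size of the layers or on the weights. A small margin in each interval removes the dependence on depth as well. The same geometry allows all intervals to be tightened, to any fixed relative accuracy, at nearly the cost of zonotope propagation.

Our results are worst-case statements, and we have not implemented the algorithm. They explain why the observed gain stays bounded, but not its particular value of 1.6. The dependence on $\varepsilon$ is large, although Appendix C reduces it at the price of dense matrix products. The arguments do not cover intervals imposed by branching or general multi-neuron cuts, which can remove the chord from the feasible set.

## Appendix A: Existence of the Inner Cube

### Definitions

In symbol coordinates, the hull of a neuron is
$$K'_v=\{(z,t)\in I_v\times[0,1]:(z,\lambda_vz+\mu_v+h_vt)\in K_v\}.$$
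This compact convex set projects onto $I_v$ and onto $[0,1]$. If $h_v=0$, it is the whole rectangle. We have
$$X_k=\{(\xi,\eta):\xi\in X_{k-1},\ (z_v(\xi),\eta_v)\in K'_v\text{ for all $v$ in layer $k$}\}.$$
For a chord strip, there is a *chord level* $c_v\in[0,1]$ with $I_v\times\{c_v\}\subseteq K'_v$. Put
$$Q_v(\theta)=(1-\theta)c_v+\theta[0,1].$$

**Lemma 1 (Margins give room).** *Let $D=\{z:\ell_j(z)\in I_j\text{ for all }j\}$, for linear forms $\ell_j$ and compact intervals $I_j$. Let $T\subseteq D\times\mathbb R^b$ be a convex set containing $D\times\{c\}$, and let $H$ be its projection on $\mathbb R^b$. If each $\ell_j(z)$ has margin $\theta\in[0,\frac12]$ in $I_j$, then*
$$\{z\}\times\big((1-\theta)c+\theta H\big)\subseteq T.$$
*In particular, for a chord strip, $\{z\}\times Q_v(\theta)\subseteq K'_v$ whenever $z$ has margin $\theta$ in $I_v$.*

*Proof.* Let $t\in H$, and choose $z'$ with $(z',t)\in T$. Put $z''=(z-\theta z')/(1-\theta)$. For $I_j=[l,u]$,
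$$\ell_j(z)-\theta\ell_j(z')\ge l+\theta(u-l)-\theta u=(1-\theta)l,$$
and similarly the left side is at most $(1-\theta)u$. Hence $z''\in D$. By convexity, $T$ contains
$$\theta(z',t)+(1-\theta)(z'',c)=(z,\,(1-\theta)c+\theta t).\qquad∎$$

**Lemma 2 (Combining layers).** *Take admissible intervals and chord strips. Suppose that for each $k=1,\dots,L$ there is a point $p_{k-1}\in X_{k-1}$ at which every $z_v$ of layer $k$ has margin $\theta_k>0$. Then $X$ contains a cube of side $1/\kappa$, where $\kappa=1+\sum_{k=1}^L1/\theta_k$.*

*Proof.* By admissibility, every point of $X_k$ extends to a point of $X$ by putting all later symbols at their chord levels.

For $k\ge1$, let $S_k$ consist of the symbol vectors that equal $p_{k-1}$ before layer $k$, lie in $\prod_vQ_v(\theta_k)$ on layer $k$, and are at their chord levels afterwards. Let $S_0$ consist of those with arbitrary input symbols and all other symbols at their chord levels. Put $\theta_0=1$.

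By Lemma 1, each $S_k$ lies in $X$. It is a cube of side $\theta_k$ in the coordinates of layer $k$, and is constant in the others. The weights $1/(\kappa\theta_k)$ sum to one, so $X$ contains the Minkowski sum
$$\sum_{k=0}^L\frac{1}{\kappa\theta_k}\,S_k .$$
This set is a cube of side $1/\kappa$ in all coordinates. ∎

### Proof of Theorem 1

**Case 1: native intervals, chord strips.** Let $p_k$ have all coordinates equal to $\frac12$. Then $p_0\in X_0$. Suppose that $p_{k-1}\in X_{k-1}$. For $v$ in layer $k$, the value $z_v(p_{k-1})$ is the midpoint of the native interval, so it has margin $\frac12$. Since $\frac12\in Q_v(\frac12)$, Lemma 1 gives $p_k\in X_k$. Lemma 2 applies with all $\theta_k=\frac12$, and gives $\kappa=2L+1$.

**Case 2: exact intervals, chord strips.** We use Minkowski's measure of symmetry in the following form. A point $p$ is *$\theta$-deep* in a convex set $Y$ if for every $\xi\in Y$ there is $\xi'\in Y$ with $p=\theta\xi+(1-\theta)\xi'$. The centre of $X_0$ is $\frac12$-deep. Suppose that $p$ is $\theta$-deep in $X_{k-1}$, with $\theta\le\frac12$.

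*Step 1: A deep point has margins.* For $v$ in layer $k$, exactness provides $\xi\in X_{k-1}$ with $z_v(\xi)=u_v$. Hence $z_v(p)\ge\theta u_v+(1-\theta)l_v$. The same argument at $l_v$ shows that $z_v(p)$ has margin $\theta$.

*Step 2: A deep point extends.* Let $c$ be the vector of chord levels of layer $k$, and put
$$p^+=\big(p,\ (1-\theta)c+\tfrac\theta2\mathbf 1\big).$$
Given $(\xi,\eta)\in X_k$, choose $\xi'\in X_{k-1}$ with $p=\theta\xi+(1-\theta)\xi'$. Then
$$p^+=\frac\theta2(\xi,\eta)+\frac{1-\theta}2(\xi',c)+\frac12\big(p,\ (1-\theta)c+\theta(\mathbf 1-\eta)\big).$$
The second point is in $X_k$ by admissibility. The third is in $X_k$ by Step 1 and Lemma 1. Thus $p^+$ is $\frac\theta2$-deep in $X_k$.

By induction, Lemma 2 applies with $\theta_k=2^{-k}$, and gives $\kappa=2^{L+1}-1$.

**Case 3: padded intervals, chord strips.** Every point of $X_{k-1}$ gives margin $\theta$ to all pre-activations of layer $k$. Lemma 1 therefore gives $X_{k-1}\times\prod_vQ_v(\theta)\subseteq X_k$, where $v$ ranges over that layer. By induction, $X$ contains the product of $[0,1]^d$ and all the intervals $Q_v(\theta)$. This product contains a cube of side $\theta$.

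**Case 4: native intervals, minimal strips.** Consider a neuron with $h_v>0$, so that $l_v<u_v$. Rescale its pre-activation to $a=(z-l_v)/(u_v-l_v)$. Then $K'_v\subseteq[0,1]^2$, and it contains points $(0,\alpha)$ and $(1,\beta)$.

*Step 1: The hull contains a full vertical segment.* The intersections of $K'_v$ with the lines $t=0$ and $t=1$ are nonempty compact segments. Suppose that their projections on the $a$-axis are disjoint, and let $a_0$ separate them strictly. By compactness, for a small $\gamma$ of suitable sign, $t-\gamma(a-a_0)$ maps $K'_v$ into a compact subset of $(0,1)$. This gives a narrower strip, contrary to minimality. Hence $\{\tau\}\times[0,1]\subseteq K'_v$ for some $\tau$. Reflecting $a$ if necessary, assume $\tau\le\frac12$.

*Step 2: The central fibres overlap.* Let $\theta\in[\frac13,\frac12]$ and $a\in[\theta,1-\theta]$. Put $A_v(\theta)=(1-\theta)\beta+\theta[0,1]$.

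If $a\ge\tau$, combine $(1,\beta)$ with the vertical segment, giving the segment weight $(1-a)/(1-\tau)\ge\theta$. This shows that the fibre of $K'_v$ over $a$ contains $A_v(\theta)$.

If $a<\tau$, combine $(0,\alpha)$ with the segment, giving the segment weight $a/\tau\ge\frac23$. The fibre then contains a subinterval of $[0,1]$ of length $\frac23$, and hence contains $[\frac13,\frac23]$.

In both situations the fibre contains $A_v(\theta)\cap[\frac13,\frac23]$.

*Step 3: Build the cube.* Put $\sigma=1/(6L+3)$ and $\theta_k=\frac12-(k+\frac12)\sigma$, so that $\theta_L=\frac13$. We assign each symbol of layer $k$ an interval of length $\sigma$ inside $[\theta_k,1-\theta_k]$, keeping the product of the intervals in $X_k$. The inputs receive $[\theta_0,1-\theta_0]$. For neurons with $h_v=0$, any choice works.

For any other neuron of layer $k$, the interval $I_v$ is native. Hence $a$ is a convex combination of terms $\xi_w$ or $1-\xi_w$ from earlier layers, and $a\in[\theta_{k-1},1-\theta_{k-1}]$ on the product built so far. The interval $A_v(\theta_{k-1})\subseteq[0,1]$ has length $\theta_k+\sigma$. Its intersection with $[\theta_k,1-\theta_k]$ therefore has length at least $\min(\sigma,1-2\theta_k)=\sigma$. This intersection lies in $[\frac13,\frac23]$, so by Step 2 any subinterval of length $\sigma$ is a valid choice.

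In all four cases, applying $\Phi$ to the inner cube gives a translate of $\frac1\kappa Z$ inside $P$. The inequalities between widths follow. ∎

## Appendix B: Sharpness of the Constants

### Definitions

Fix $\tau\in(0,1)$. A *gadget* with argument $a$ is a ReLU neuron with $z=a-\tau$ and interval $[-\tau,1-\tau]$. Its *result* is
$$t=\frac{(1-\tau)a-y}{\tau(1-\tau)}.$$
On $Z$, the result equals $1-\xi_v$. The results of different gadgets therefore range independently over $[0,1]$ there. On $P$, the hull constraints read
$$0\le t\le\min\Big(\frac a\tau,\ \frac{1-a}{1-\tau}\Big),\tag{2}$$
and they imply $t\le1$.

A result is an affine function of network values, so later layers can use it. If skip connections are not allowed, values can be carried forward by ReLU neurons with large biases. These neurons are represented exactly and change neither width.

### Proof of Theorem 2

**Cases 1 and 3.** Let $\theta\in[0,\frac12)$, and let the input be $x\in[0,1]$. Put $t_0=x$ and $t'_0=1-x$. Layer $k$ has two gadgets, with arguments
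$$\theta+(1-2\theta)t_{k-1}\qquad\text{and}\qquad\theta+(1-2\theta)t'_{k-1}$$
and results $t_k$ and $t'_k$. The intervals are native if $\theta=0$, and $\theta$-padded otherwise.

Put $t_{-k}=1-t'_k$ and $\gamma=(1+\theta)/\tau-1$. By (2), on $P$ we have $t_j\in[0,1]$ and
$$t_{j+1}\le t_j+\gamma\qquad(-L\le j<L).$$
Consider the alternating sum $\varphi=t_{-L}-t_{-L+1}+\dots+t_L$. Pairing the terms after the first gives $\varphi\le1+L\gamma$. Pairing the terms before the last gives $\varphi\ge-L\gamma$. On $Z$, the $2L+1$ terms are independent. Hence
$$\frac{\operatorname{wid}_Z\varphi}{\operatorname{wid}_P\varphi}\ge\frac{2L+1}{1+2L\gamma}\ \xrightarrow[\tau\to1]{}\ \frac{2L+1}{1+2L\theta}.$$
The limit is $2L+1$ for $\theta=0$. For $\theta>0$, it tends to $1/\theta$ as $L\to\infty$.

**Case 2.** We split a unit mass along a binary tree. Put $\pi_0=x$, $\pi_1=1-x$ and $M_0=M_1=1$. For every binary word $w$ with $1\le|w|\le L$, place in layer $|w|$ a gadget with argument $\pi_w/M_w$ and result $t_w$. Define
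$$\pi_{w0}=\tau M_wt_w,\qquad\pi_{w1}=\pi_w-\pi_{w0},\qquad M_{w0}=\tau M_w,\qquad M_{w1}=M_w .$$

*Step 1: The intervals are exact.* We show by induction that $\pi_w$ has range $[0,M_w]$ over $P_{|w|-1}$. This is clear for $|w|=1$. By (2), $0\le\pi_{w0}\le\min(\pi_w,\tau M_w)$, so both children lie in their claimed ranges. The vertex $(a,t)=(0,0)$ of the triangle makes both children zero. The vertex $(\tau,1)$ gives $\pi_{w0}=M_{w0}$, and the vertex $(1,0)$ gives $\pi_{w1}=M_{w1}$. All three vertices are attained, by the induction hypothesis.

*Step 2: Compare the widths.* Let $\varphi$ be the sum of $\pi_w$ over the words of length $L+1$ with an odd number of zeros. On $P$, the leaf masses are nonnegative and sum to one, so $\operatorname{wid}_P\varphi\le1$.

On $Z$, increasing $t_w$ by one with the other symbols fixed moves mass $\tau M_w\ge\tau^L$ from the leaf $w11\cdots1$ to the leaf $w01\cdots1$. These leaves have opposite parities, so the coefficient of $t_w$ in $\varphi$ has absolute value at least $\tau^L$. In the same way, the coefficient of $x$ is $\pm1$. There are $2^{L+1}-2$ gadgets, and therefore
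$$\operatorname{wid}_Z\varphi\ge\tau^L(2^{L+1}-1).$$
Letting $\tau\to1$ completes the proof. ∎

## Appendix C: Soundness and Cost of the Bound Computation

We solve a zero-sum game by multiplicative weights, following Freund and Schapire (1999). We use the following regret bound (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Let $\rho^1,\dots,\rho^T\in\mathbb R^{r+1}$ have entries in an interval of length $D$. Define probability vectors by $p^t_i\propto\exp(\gamma\sum_{j<t}\rho^j_i)$, where $\gamma=D^{-1}\sqrt{8\ln(r+1)/T}$. Then
$$\frac1T\sum_tp^t\cdot\rho^t\ \ge\ \max_i\frac1T\sum_t\rho^t_i-D\sqrt{\frac{\ln(r+1)}{2T}}.\tag{3}$$

### Proof of Theorem 3

*Step 1: Normalize.* Let $\xi^\circ$ be the centre of the inner cube. Include the faces of the unit cube among the inequalities. Since $\xi^\circ$ is interior to $X$, an inequality with zero slack there has zero linear part and can be dropped. Dividing the others by their slacks gives
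$$Y:=X-\xi^\circ=\{\eta:\mathbf g_i\cdot\eta\le1,\ i=1,\dots,r\},\qquad r=O(n).$$
The set $Y$ contains the $\ell_\infty$ ball of radius $1/(2\kappa)$ and lies in the ball of radius $1$. In particular, $\|\mathbf g_i\|_1\le2\kappa$.

Write $\varphi=\varphi(\xi^\circ)+\mathbf w\cdot\eta$ and $V=\max_Y\mathbf w\cdot\eta$. We may assume $\mathbf w\ne0$. Then
$$\frac{\|\mathbf w\|_1}{2\kappa}\le V\le\|\mathbf w\|_1,\qquad V\le\operatorname{wid}_X\varphi .$$

*Step 2: Define sound bounds.* Suppose we know a number $M\ge V$. Put $\rho_0(\eta)=0$ and $\rho_i(\eta)=\mathbf g_i\cdot\eta-1$ for $i\ge1$. For a probability vector $p$ on $\{0,\dots,r\}$, define
$$U(p)=\max_{\|\eta\|_\infty\le1}\Big(\mathbf w\cdot\eta-M\sum_ip_i\rho_i(\eta)\Big)=\Big\|\mathbf w-M\sum_{i\ge1}p_i\mathbf g_i\Big\|_1+M\sum_{i\ge1}p_i .$$
All the $\rho_i$ are nonpositive on $Y$, so $U(p)\ge V$ for every $p$. One backward pass computes $U(p)$ and a maximizing sign vector $\eta$. One forward pass then computes all the $\rho_i(\eta)$.

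*Step 3: Improve the bound.* Fix $\delta\in(0,1)$, and run multiplicative weights for
$$T=\lceil8\kappa^2\delta^{-2}\ln(r+1)\rceil$$
rounds. In round $t$, take a maximizer $\eta^t$ for $U(p^t)$ and use the payoffs $\rho_i(\eta^t)$. These lie in $[-2\kappa-1,2\kappa-1]$, so $D=4\kappa$ and the last term of (3) is at most $\delta$.

Let $\bar\eta$ be the average of the $\eta^t$, and put $s=\max_i\rho_i(\bar\eta)\ge0$. Since the $\rho_i$ are affine, (3) gives
$$\frac1T\sum_tU(p^t)\le\mathbf w\cdot\bar\eta-Ms+M\delta .$$
The point $\bar\eta/(1+s)$ lies in $Y$, so $\mathbf w\cdot\bar\eta\le(1+s)V\le V+Ms$. Therefore $M'=\min_tU(p^t)$ satisfies
$$V\le M'\le V+\delta M.$$

*Step 4: Restart.* Begin with $M=\|\mathbf w\|_1\le2\kappa V$. Apply Step 3 repeatedly with $\delta=\frac12$, each time replacing $M$ by $M'$. After $j$ applications, $M\le2V+2^{1-j}\kappa V$. Hence $M\le3V$ after $\lceil\log_2(2\kappa)\rceil$ applications.

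One further application with $\delta=\varepsilon/3$ gives $M'\le V+\varepsilon V$. Return $U=\varphi(\xi^\circ)+M'$. The total number of passes is $O(\kappa^2(\varepsilon^{-2}+\log\kappa)\log n)$. ∎

### Proof of Theorem 4

Suppose that the intervals before layer $k$ are $\frac\varepsilon7$-padded. By Case 3 of Theorem 1, $X_{k-1}$ contains a cube of side $\varepsilon/7$. Its centre has coordinate $\frac12$ at each input and the midpoint of $Q_w(\varepsilon/7)$ at each earlier neuron $w$.

For $v$ in layer $k$, Theorem 3 thus gives an interval $A\supseteq R_v$ with $|A|\le(1+2\varepsilon/5)|R_v|$, in $O(\varepsilon^{-4}\log n)$ passes. After extension,
$$|I_v|\le(1+2\varepsilon/5)^2|R_v|\le(1+\varepsilon)|R_v|.$$
Every point of $A$ has margin $\varepsilon/(5+2\varepsilon)\ge\varepsilon/7$ in $I_v$, which continues the induction. There are at most $n$ intervals, and each pass costs $O(m)$ operations. ∎

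**Remark (Acceleration).** Jambulapati and Tian (2023, Theorem 1) solve a bilinear game between the unit $\ell_\infty$ ball and a simplex with $r$ vertices to duality gap $\delta$ in time $O(\operatorname{nnz}(\mathbf A)\|\mathbf A\|_{1\to1}\delta^{-1}\log r)$. Here $\|\mathbf A\|_{1\to1}$ is the largest $\ell_1$ norm of a column of the payoff matrix. The game of Step 2 has nonzero columns $M\mathbf g_i$, so $\|\mathbf A\|_{1\to1}\le2\kappa M$, and Step 3 requires gap $\delta M$. Forming the matrix explicitly and using their solver gives $O(\varepsilon^{-2}n^2\log n)$ operations per interval in Theorem 4.

## Appendix D: Soundness and Cost of the Relational Analysis

### Definitions

Fix a pair of neurons. Let $\chi$ and $\widehat\chi$ be the affine functions that agree with $f$ and $\widehat f$ at the endpoints of $I$, taken constant if $I$ is a point. Define the residuals
$$\rho=y-\chi(z),\qquad\widehat\rho=\widehat y-\widehat\chi(\widehat z).$$
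Let $T$ be the polytope of all $(z,\widehat z,\rho,\widehat\rho)$ satisfying (1), and let $H$ be its projection on the residuals. Put
$$D=\{(z,\widehat z)\in I^2:\widehat z-z\in J\},$$
so that $T\subseteq D\times H$. These polytopes have $O(1)$ faces and can be computed in $O(1)$ operations.

### Proof of Theorem 5

*Step 1: The constraints are sound.* In an execution with $(z,\widehat z)\in D$, the first two constraints of (1) hold by definition. The third holds because
$$\widehat y-y=\big(f(\widehat z)-f(z)\big)+(\widehat f-f)(\widehat z)=\alpha\Delta+e$$
for some $\alpha\in[0,1]$ and $e\in E$.

*Step 2: The chords are jointly feasible.* Let $(z,\widehat z)\in D$, and set both residuals to zero. Each chord lies in its hull, so the first two constraints hold. If $\lambda\in[0,1]$ is the slope of $\chi$, then
$$\widehat\chi(\widehat z)-\chi(z)=\lambda\Delta+(\widehat\chi-\chi)(\widehat z).$$
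The last term is a convex combination of the values of $\widehat f-f$ at the endpoints of $I$, so it lies in $E$. Hence $D\times\{0\}\subseteq T$.

By Lemma 1, $\{(z,\widehat z)\}\times\theta H\subseteq T$ whenever $z$ and $\widehat z$ have margin $\theta$ in $I$ and $\Delta$ has margin $\theta$ in $J$.

*Step 3: Choose two noise symbols.* Enclose $H$ in a parallelogram by intersecting the vertical band over its first-coordinate range with the narrowest strip parallel to a segment joining a leftmost and a rightmost point of $H$. Parametrize this parallelogram by an affine map $\Psi$ on $[0,1]^2$, whose first symbol gives the first coordinate and whose second gives the position across the strip. If $H$ is a point or a vertical segment, parametrize it by the second symbol alone.

Lemma 1 with margin $\frac13$ gives an axis-parallel square $Q\subseteq[0,1]^2$ of side $\frac13$ with $\Psi(Q)\subseteq H$. Since $0\in H$, we can choose $o\in[0,1]^2$ with $\Psi(o)=0$. The square $(1-\theta)o+\theta Q$ has side $\theta/3$, and $\Psi$ maps it into $\theta H$.

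Represent the residuals of each pair by its map $\Psi$. This loses no feasible point, because $H\subseteq\Psi([0,1]^2)$. If all the intervals $I$ and $J$ are $\theta$-padded, Step 2 and induction over the layers show that the product of these squares with the input cube is feasible. Theorem 3 therefore applies with $\kappa=3/\theta$.

*Step 4: Compute the intervals.* Proceed layer by layer with $\theta=\varepsilon/7$. Use Theorem 3 with accuracy $\varepsilon/5$ to enclose the ranges of $z$, $\widehat z$ and $\Delta$. Replace the first two enclosures by the smallest interval containing both. Extend the two resulting intervals as in Section 4 to obtain $I$ and $J$. Treat each output error in the same way as $\Delta$.

The calculation in the proof of Theorem 4 gives the margin $\varepsilon/7$, the factor $1+\varepsilon$ and the cost. Together with Step 1, this proves the first assertion.

*Step 5: Bound the error.* For an interval $A$, write $\|A\|=\max_{a\in A}|a|$. If $R\subseteq A$ and $|A|\le(1+\varepsilon)|R|$, then $\|A\|\le(1+2\varepsilon)\|R\|\le3\|R\|$.

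The parameters of $\widehat{\mathcal N}$ are within $1$ of those of $\mathcal N$, and (1) gives $|y|,|\widehat y|\le\|I\|+\frac12$. By induction over the layers, all the $\|I\|$ are therefore bounded by a constant $\Gamma_0$ that depends only on $\mathcal N$ and $B$. If $qC\ge\Gamma_0$, then $E=[-q/2,q/2]$ for every pair.

Let $\delta_k$ be the largest value of $|\widehat y-y|$ over the relational constrained zonotope, among layers $0,\dots,k$. Thus $\delta_0\le2^{-F}$. For a pair in layer $k$, with weight rows $\mathbf w,\widehat{\mathbf w}$ and biases $b,\widehat b$,
$$\Delta=\widehat{\mathbf w}\cdot(\widehat{\mathbf y}-\mathbf y)+(\widehat{\mathbf w}-\mathbf w)\cdot\mathbf y+\widehat b-b .$$
Hence $\|J\|\le\Gamma_1(\delta_{k-1}+2^{-F})$, where $\Gamma_1$ depends only on $\mathcal N$ and $B$. The third constraint of (1) gives $|\widehat y-y|\le\|J\|+q/2$.

By induction, every $\delta_k$ is at most a constant times $2^{-F}$. The estimate for $\|J\|$ applies equally to the output error intervals. Taking $\Gamma$ to be the larger of $\Gamma_0$ and the resulting constant proves the second assertion. ∎
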